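\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bx}{\mathbb{B}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\un}{\underline{n}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\iprods}[1]{\langle #1\rangle}
\newcommand{\Eproof}{\hfill$\square$}

\begin{document}

\title[ADMM-Gauss-Newton for rank-one $\ell_1$ approximation]{Global convergence of ADMM-Gauss-Newton with a large fixed penalty for rank-one $\ell_1$ approximation of matrices without zero entries}
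\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Tran-Dinh applied a full-step ADMM-Gauss-Newton algorithm to the model $\min\norm{UV^{\top}-B}_1$ and left open the global convergence of this algorithm and of L1-LMaFit.
We study both methods with a fixed penalty $\rho$.
In rank one, we prove that they converge to a KKT pair for every matrix $B$ without zero entries, from every start that fits $B$ better than the zero matrix, once $\rho$ exceeds a threshold.
The threshold is explicit up to an absolute constant: it is polynomial in the dimensions, quadratic in $\kappa=\norm{B}_1/\min_{ij}|B_{ij}|$, and inversely proportional to the initial improvement over zero.
We assume neither uniqueness of multipliers nor strict complementarity.
As a consequence, both methods recover a positive rank-one matrix from positive data with sufficiently sparse corruptions, from every such start.
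Next, we show that the order $\kappa^2$ is necessary: on a family of $4\times3$ matrices, a penalty of this order makes the iterates oscillate forever near a strict local minimizer.
Finally, we show that in each rank $r\geq2$ no threshold depending only on the dimensions and on bounds for the entries and the initial improvement exists.
}

\section{Introduction}\label{sec:intro}

\paragraph{\textbf{Problem statement:}}
Given $B\in\R^{m\times n}$, we consider the robust low-rank approximation problem
\begin{equation}\label{eq:prob}
\min\big\{\Phi(X):=\norm{X-B}_1 \ : \ X=UV^{\top},\ U\in\R^{m\times r},\ V\in\R^{n\times r}\big\},
\end{equation}
where $\norm{\cdot}_1$ is the entrywise $\ell_1$-norm.
The case $r=1$ is a standard model for extracting the static background of a video.
It is already NP-hard \cite{GillisVavasis}, so for general data one asks for a stationary point.

Shen, Wen, and Zhang \cite{Shen} applied the alternating direction method of multipliers (ADMM) to \eqref{eq:prob}, with one sweep of alternating minimization for the factors. Their method is known as L1-LMaFit.
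Tran-Dinh \cite{TranDinh} replaced this sweep by a Gauss-Newton (GN) step and obtained ADMM-GN.
His convergence theorem \cite[Theorem 4.1]{TranDinh} requires a smooth loss and a linesearch, and it assumes that the factors remain bounded and uniformly of full rank.
In \cite[Subsection 6.6]{TranDinh}, he runs the full-step method on \eqref{eq:prob} with $r=1$ and points out that global convergence is open for both methods.
We address this question for a fixed penalty parameter.

\vspace{0.5ex}
\paragraph{\textbf{Related work:}}
The standard theory of nonconvex ADMM \cite{LiPong,Themelis,WangYinZeng} bounds the change of the multiplier by the change of a smooth block. Problem \eqref{eq:prob} has no such block.
On compact manifolds, convergence has been obtained by smoothing the loss \cite{LiMa}, or by increasing the penalty while shrinking the dual step \cite{Deng}.
Local convergence for nonconvex composite problems is studied in \cite{Xie}.
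The recent preprint \cite{Fixed} gives conditions under which fixed-penalty ADMM with a nonsmooth second block has KKT cluster points and complexity $O(\varepsilon^{-2})$, and \cite{Si} obtains this complexity for a Riemannian ADMM on certain manifolds and regularizers.
To our knowledge, no earlier work gives a polynomial penalty threshold for \eqref{eq:prob} that covers degenerate data, or a matching lower bound.
Concerning the landscape, Fattahi and Sojoudi \cite{Fattahi} gave conditions under which nonnegative rank-one robust PCA has no spurious local minima.

\vspace{0.5ex}
\paragraph{\textbf{Motivation:}}
The data for which \eqref{eq:prob} is intended are degenerate.
If $B$ has rank one apart from a few outliers, then almost all of the $mn$ residuals vanish at the desired solution, although the rank-one manifold has dimension $m+n-1$.
The multiplier is then far from unique.
Moreover, the penalty has to be chosen before the solution is known.
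A useful theorem should therefore allow degenerate data and express the penalty through quantities that can be read off from the input.

\vspace{0.5ex}
\paragraph{\textbf{Contribution:}}
Let $\kappa:=\norm{B}_1/\min_{ij}|B_{ij}|$ and $\Gamma:=\norm{B}_1-\Phi(X_0)$, where $X_0$ is the start. The following results hold for both full-step ADMM-GN and L1-LMaFit, with a fixed penalty $\rho$ and the standard multiplier update.
\begin{itemize}
\item[(a)] Let $r=1$, let $B$ have no zero entry, and let $\Gamma>0$. If
\[
\rho\geq C_0\,mn\min\{m,n\}\,\kappa^2/\Gamma,
\]
where $C_0$ is an absolute constant, then the whole primal-dual sequence converges to a KKT pair. A KKT residual at most $\varepsilon$ is reached in $O(\rho\norm{B}_1\varepsilon^{-2})$ iterations (Theorem \ref{th:global}). Boundedness and preservation of the rank are part of the conclusion.
\item[(b)] Suppose, in addition, that the entries of $B$ lie in $[b,\chi b]$ with $b>0$, and that $B$ differs from a positive rank-one matrix in a fraction less than $1/(4\chi^2)$ of each row and column. Then the iterates converge to that matrix (Corollary \ref{co:recovery}).
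\item[(c)] For $4\times3$ matrices, the threshold in (a) is optimal up to the constant $C_0$, along a family with $\kappa\to\infty$ (Theorem \ref{th:lower}(a)).
\item[(d)] For each $r\geq2$ and each large $\rho$, there is a matrix, of fixed size and with entries in a fixed positive interval, on which the iterates fail to converge from an open set of starts (Theorem \ref{th:lower}(b)).
\end{itemize}
The main step towards (a) is Lemma \ref{le:repair}. It converts an approximately complementary pair into an exactly complementary one by rescaling rows and columns, at a cost linear in the error.
In logarithmic coordinates this is a proximity statement for a network problem, in the spirit of \cite{Cook}.
We combine it with a potential built from a Moreau envelope and the \emph{negative} of the Lagrangian.
Moreau envelopes are used as potentials in \cite{Davis}, and Zhang and Luo \cite{ZhangLuo} combine a proximal function, a Lagrangian, and an error bound to analyze a proximally smoothed ADMM.
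Here the envelope is evaluated at an extrapolated point and appears only in the analysis.

\vspace{0.5ex}
\paragraph{\textbf{Paper outline:}}
Section \ref{sec:prelim} fixes the notation.
Section \ref{sec:admm} describes the algorithm and establishes (a) and (b).
Section \ref{sec:lower} contains (c) and (d).
All proofs are in the appendix.

\section{Basic notation and optimality condition}\label{sec:prelim}

\subsection{Basic notation and concepts}
We write $\norm{\cdot}$ for the Frobenius norm, $\norm{\cdot}_2$ for the operator norm, and $\sigma_r(X)$ for the $r$-th largest singular value. We put
\[
G:=\sqrt{mn},\qquad \un:=\min\{m,n\},\qquad \Bx:=[-1,1]^{m\times n}.
\]
Then $\Phi$ is $G$-Lipschitz and $\norm{\Lambda}\leq G$ on $\Bx$.
We denote by $\Sign$ the subdifferential of the absolute value, so $\Lambda\in\partial\Phi(X)$ means $\Lambda_{ij}\in\Sign(X_{ij}-B_{ij})$ for all $i,j$.

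Let $U^{\dagger}$ be the pseudo-inverse of $U$, and let $P_U:=UU^{\dagger}$ and $P_U^{\perp}:=\Id-P_U$.
The matrices of rank $r$ form a manifold $\Mc_r$ of dimension $r(m+n-r)$.
At $X=UV^{\top}\in\Mc_r$, the projections onto the normal space and onto the tangent space $T_X$ are
\[
\Pc_X^{\perp}Z:=P_U^{\perp}ZP_V^{\perp}\qquad\text{and}\qquad \Pc_XZ:=Z-\Pc_X^{\perp}Z.
\]
The following estimates are standard; see, e.g., \cite{Wei}. A short proof is in Appendix \ref{ap:geometry}.

\begin{lemma}\label{le:geometry}
For $X=UV^{\top}$ and $X'=U'V'^{\top}$ in $\Mc_r$, we have $\norm{P_U-P_{U'}}_2\leq\norm{X-X'}/\sigma_r(X)$ and
\begin{equation}\label{eq:geometry}
\norm{\Pc_X-\Pc_{X'}}_2\leq\frac{2\norm{X-X'}}{\sigma_r(X)},\qquad
\norm{\Pc_X^{\perp}(X'-X)}\leq\frac{\norm{X'-X}^2}{\sigma_r(X')}.
\end{equation}
\end{lemma}

\subsection{Optimality condition and basic assumptions}
We call $(X,\Lambda)$, with $X=UV^{\top}\in\Mc_r$, a \emph{KKT pair} of \eqref{eq:prob} if
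\begin{equation}\label{eq:kkt}
\Lambda\in\partial\Phi(X)\qquad\text{and}\qquad\Pc_X\Lambda=0.
\end{equation}
The second condition is equivalent to $U^{\top}\Lambda=0$ and $\Lambda V=0$.
Our convergence results use the following assumption.

\begin{assumption}\label{as:main}
The rank is $r=1$, and the data and the start $X_0\in\Mc_1$ satisfy
\[
b:=\min_{ij}|B_{ij}|>0\qquad\text{and}\qquad\Gamma:=\norm{B}_1-\Phi(X_0)>0.
\]
We set $\kappa:=\norm{B}_1/b$.
\end{assumption}

An admissible start is always available. Keeping the row or column of $B$ with the largest $\ell_1$-norm and setting the other entries to zero gives $\Gamma\geq\norm{B}_1/\un$.
The start $X_0=e_1e_1^{\top}$ used in \cite{TranDinh} has $\Gamma=1$ whenever $B_{11}\geq1$.
For gray levels in $\{1,\dots,255\}$, we have $\kappa\leq255\,mn$.

\section{The ADMM-Gauss-Newton algorithm and its global convergence}\label{sec:admm}

\subsection{The ADMM scheme}
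Both methods introduce $W=X-B$ and use the augmented Lagrangian
\[
\norm{W}_1+\iprods{\Lambda,X-B-W}+\tfrac{\rho}{2}\norm{X-B-W}^2.
\]
We write $t:=1/\rho$ throughout.
The factor subproblem asks for a rank-$r$ approximation of a matrix $X+Z$, where $X=UV^{\top}$ is the current point. It is solved approximately by a full GN step with a fixed $\theta\in[0,1]$,
\begin{equation}\tag{GN}\label{eq:gn}
\begin{aligned}
U_+&:=U+(\Id-\theta P_U)Z(V^{\dagger})^{\top},\\
V_+^{\top}&:=V^{\top}+U^{\dagger}Z\big(\Id-(1-\theta)P_V\big),
\end{aligned}
\end{equation}
or by one sweep of alternating minimization,
\begin{equation}\tag{AM}\label{eq:am}
U_+:=(X+Z)(V^{\dagger})^{\top},\qquad V_+^{\top}:=U_+^{\dagger}(X+Z).
\end{equation}
In both cases we set $\Rc(X,Z):=U_+V_+^{\top}$. This leads to Algorithm \ref{alg:A1}.

\begin{algorithm}[ht]
\caption{(\textit{Full-step ADMM-GN and L1-LMaFit})}\label{alg:A1}
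\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Choose $\rho=1/t>0$, $X_0\in\Mc_r$, and $\Lambda_{-1}\in\Bx$ (by default, $\Lambda_{-1}=0$).
\FOR{$k=0,1,2,\dots$}
\STATE $W_k:=\mathrm{prox}_{t\norm{\cdot}_1}(X_k-B+t\Lambda_{k-1})$.
\STATE $\Lambda_k:=\Lambda_{k-1}+\rho(X_k-B-W_k)$.
\STATE $X_{k+1}:=\Rc(X_k,Z_k)$, where $Z_k:=B+W_k-t\Lambda_k-X_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The rule \eqref{eq:gn} with $\theta=1/2$ gives the full-step version of \cite[Algorithm 2]{TranDinh}.
The choice $\theta=1$ gives the scheme of \cite[Subsection 6.6]{TranDinh}, where the multiplier is scaled by $t$ and the term $-B$ is missing from the printed multiplier update.
The rule \eqref{eq:am} gives L1-LMaFit with unit dual step.
By construction,
\begin{equation}\label{eq:basic}
\Lambda_k\in\partial\norm{\cdot}_1(W_k)\subseteq\Bx\qquad\text{and}\qquad Z_k=-t(2\Lambda_k-\Lambda_{k-1}).
\end{equation}
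We use the factor update only through the next lemma, which is proved in Appendix \ref{ap:geometry}.

\begin{lemma}\label{le:step}
Let $X\in\Mc_r$ and $\norm{Z}\leq\sigma_r(X)/2$. For both rules, $\Rc(X,Z)$ has rank $r$, does not depend on the factorization of $X$, and satisfies
\begin{equation}\label{eq:step}
\norm{\Rc(X,Z)-X-\Pc_XZ}\leq\norm{Z}\,\norm{\Pc_XZ}/\sigma_r(X).
\end{equation}
Moreover, there is a bilinear map $\Bc_X$, depending smoothly on $X$, such that, locally uniformly in $X$,
\begin{equation}\label{eq:step2}
\Rc(X,Z)=X+\Pc_XZ+\Bc_X(\Pc_XZ,Z)+O(\norm{\Pc_XZ}^2).
\end{equation}
\end{lemma}

\subsection{One-step estimates}
We introduce
\begin{equation}\label{eq:defs}
\begin{aligned}
\Delta_k&:=X_{k+1}-X_k, & D_k&:=X_{k+1}-B-W_k,\\
g_k&:=t\,\Pc_{X_{k+1}}\Lambda_k, & \Lc_k&:=\iprods{\Lambda_k,X_{k+1}-B},
\end{aligned}
\end{equation}
and $N_k:=D_k+t\Lambda_k$. Note that
\begin{equation}\label{eq:DN}
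D_k=\Delta_k+t(\Lambda_k-\Lambda_{k-1})\qquad\text{and}\qquad N_k=\Delta_k-Z_k.
\end{equation}
Since $\Lambda_k\in\partial\Phi(X_{k+1}-D_k)$, the quantities $D_k$ and $g_k$ measure the violation of \eqref{eq:kkt}, and $\Lc_k$ is the value of the Lagrangian. We also abbreviate
\[
f_k:=\norm{D_{k+1}-D_k}\qquad\text{and}\qquad h_k:=\big(\norm{\Delta_k}^2+\norm{\Delta_{k+1}}^2\big)^{1/2}.
\]
The following lemma holds in every rank. Its proof is in Appendix \ref{ap:onestep}.

\begin{lemma}\label{le:onestep}
There are absolute constants $c_1,C_1>0$ with the following property.
Suppose that $\sigma_r(X_k)\geq2\sigma>0$ and $\eta:=Gt/\sigma\leq c_1$.
Then, for $j\in\{k,k+1\}$, we have $\sigma_r(X_{j+1})\geq3\sigma/2$,
\begin{equation}\label{eq:sizes}
\norm{\Delta_j}\leq4Gt,\qquad\norm{D_j}\leq6Gt,\qquad\norm{\Pc_{X_{j+1}}N_j}\leq C_1\eta\norm{\Delta_j},
\end{equation}
and, for every $X'\in\Mc_r$ with $\sigma_r(X')\geq\sigma$,
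\begin{equation}\label{eq:normal}
|\iprods{N_j,X'-X_{j+1}}|\leq C_1\eta\big(\norm{\Delta_j}^2+\norm{X'-X_{j+1}}^2\big).
\end{equation}
Furthermore,
\begin{align}
\norm{D_{k+1}}^2-\norm{D_k}^2&\leq-f_k^2+C_1\eta h_k^2,\label{eq:est_a}\\
t(\Lc_{k+1}-\Lc_k)&\geq\tfrac14\norm{D_k}^2-\tfrac12f_k^2-4\norm{\Delta_{k+1}}^2,\label{eq:est_b}\\
\norm{g_{k+1}-g_k}+\norm{\Delta_{k+1}+g_k}&\leq3f_k+C_1\eta h_k.\label{eq:est_c}
\end{align}
\end{lemma}

Estimate \eqref{eq:est_a} is a curved version of the monotonicity of the residual in convex ADMM \cite{HeYuan}.
Estimate \eqref{eq:est_b} shows that the Lagrangian increases when mainly the multiplier moves.
We still need a function that decreases when $X_k$ moves.

\subsection{Restoring complementarity in rank one}
The next lemma is where we use $r=1$ and $b>0$. It is proved in Appendix \ref{ap:repair}.

\begin{lemma}\label{le:repair}
Let $b=\min_{ij}|B_{ij}|>0$ and $X\in\Mc_1$. Suppose that $\Lambda\in\partial\Phi(X-D)$ for a matrix $D$ with $\norm{D}\leq b/(3\sqrt{\un})$.
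Then there exist $\hat X\in\Mc_1$ and $\hat\Lambda\in\partial\Phi(\hat X)$ such that
\begin{equation}\label{eq:repair}
\norm{\hat X-X}\leq\frac{6\sqrt{\un}\,\norm{X}}{b}\,\norm{D}\qquad\text{and}\qquad\Pc_X\hat\Lambda=\Pc_X\Lambda.
\end{equation}
\end{lemma}

The new multiplier $\hat\Lambda$ may be far from $\Lambda$, since only its tangent component is preserved.
This is why the bound does not deteriorate near degenerate data.

\subsection{The potential function and global convergence}
Under Assumption \ref{as:main}, we set $\tau:=1152\sqrt{\un}\,\kappa$ and define
\begin{equation}\label{eq:envelope}
M(Y):=\min_{\rank X\leq1}\Big\{\Phi(X)+\frac{\rho}{2\tau}\norm{X-Y}^2\Big\},\qquad Y_k:=X_{k+1}+\tau g_k.
\end{equation}
Our potential is
\begin{equation}\label{eq:potential}
\Ec_k:=M(Y_k)-\tfrac1{32}\Lc_k+\rho\big(46\tau^2\norm{D_k}^2+\tfrac1{16}\norm{\Delta_k}^2\big).
\end{equation}
We require
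\begin{equation}\label{eq:rho}
\rho\geq C_0\,\frac{mn\,\un\,\kappa^2}{\Gamma},
\end{equation}
where $C_0$ is a sufficiently large absolute constant.
The following descent property is proved in Appendix \ref{ap:descent}.

\begin{lemma}\label{le:descent}
Let Assumption \ref{as:main} and \eqref{eq:rho} hold, and suppose that $\Phi(X_k)\leq\norm{B}_1-\Gamma/2$.
Then every minimizer $\bar X$ in the definition of $M(Y_k)$ satisfies
\begin{equation}\label{eq:proxclose}
\norm{\bar X-X_{k+1}}\leq\tfrac{\tau}{32}\norm{D_k}.
\end{equation}
Moreover,
\begin{equation}\label{eq:descent}
\Ec_{k+1}\leq\Ec_k-\tfrac{\rho}{256}\big(\norm{D_k}^2+\norm{\Delta_k}^2\big).
\end{equation}
\end{lemma}

We can now state the main result. Its proof is in Appendix \ref{ap:global}.

\begin{theorem}\label{th:global}
There is an absolute constant $C_0$ such that, under Assumption \ref{as:main} and \eqref{eq:rho}, Algorithm \ref{alg:A1} with either factor update and any $\Lambda_{-1}\in\Bx$ has the following properties.
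\begin{itemize}
\item[$\mathrm{(a)}$] All iterates are well defined, have rank one, and satisfy $\Phi(X_k)\leq\norm{B}_1-\Gamma/2$.
\item[$\mathrm{(b)}$] The KKT residuals satisfy
\[
\sum_{k=0}^{\infty}\Big(\norm{\Pc_{X_{k+1}}\Lambda_k}^2+\rho^2\norm{X_{k+1}-B-W_k}^2\Big)\leq768\,\rho\norm{B}_1.
\]
\item[$\mathrm{(c)}$] The sequence $\{(X_k,\Lambda_k)\}$ has finite length and converges to a KKT pair of \eqref{eq:prob}.
\end{itemize}
\end{theorem}

Since $\Lambda_{-1}$ is arbitrary, the theorem also applies when the penalty is varied for finitely many steps and then frozen, provided that its hypotheses hold at that moment.

Theorem \ref{th:global} covers rank-one plus sparse data. Combining it with a landscape argument of the type used in \cite{Fattahi}, we obtain exact recovery without a warm start. The proof is in Appendix \ref{ap:recovery}.

\begin{corollary}\label{co:recovery}
Let Assumption \ref{as:main} and \eqref{eq:rho} hold, and let all entries of $B$ lie in $[b,\chi b]$.
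Let $X^{\natural}$ be a rank-one matrix with positive entries that differs from $B$ in at most $\alpha n$ entries of each row and $\alpha m$ entries of each column, where $\alpha<1/(4\chi^2)$.
Then $X_k\to X^{\natural}$.
\end{corollary}

\section{Lower bounds on the penalty parameter}\label{sec:lower}

In this section we show that the factor $\kappa^2$ in \eqref{eq:rho} and the restriction to $r=1$ are both necessary.

\subsection{A mechanism for non-convergence}
We consider local minimizers at which the vanishing residuals control one tangent direction only weakly, and the Lagrangian has negative curvature in that direction.

\begin{assumption}\label{as:family}
The triple $(B^{\epsilon},X^{\epsilon},\Lambda^{\epsilon})$ depends continuously on $\epsilon\in[0,\epsilon_0]$, and $(X^{\epsilon},\Lambda^{\epsilon})$ is a KKT pair of rank $r$ for the data $B^{\epsilon}$.
There is a set $S$ of $r(m+n-r)$ entries with the following properties.
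\begin{itemize}
\item[(a)] The matrix $X^{\epsilon}-B^{\epsilon}$ vanishes exactly on $S$, and $|\Lambda^{\epsilon}_{ij}|<1$ on $S$.
\item[(b)] Let $J^{\epsilon}:T_{X^{\epsilon}}\to\R^S$ be the restriction to $S$. Its smallest singular value lies in $[a_1\epsilon,a_2\epsilon]$ for constants $a_1,a_2>0$, and the kernel of $J^0$ is spanned by one unit vector $\xi^0$.
\item[(c)] Let $H^{\epsilon}$ be the Hessian of $X\mapsto\iprods{\Lambda^{\epsilon},X}$ on $\Mc_r$ at its critical point $X^{\epsilon}$. Then $\mu:=-\iprods{\xi^0,H^0\xi^0}>0$.
\end{itemize}
\end{assumption}

Linear instability alone would not exclude convergence, because an orbit could escape or land on a stable manifold.
The next lemma excludes both possibilities. It is proved in Appendix \ref{ap:oscillation}.

\begin{lemma}\label{le:oscillation}
Let Assumption \ref{as:family} hold and set $\delta:=\mu/(8a_2^2)$.
There is a constant $C$ such that the following holds for all sufficiently large $\rho$, with $\epsilon:=\sqrt{\delta/\rho}$ and $B:=B^{\epsilon}$.
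The point $X^{\epsilon}$ is a strict local minimizer of \eqref{eq:prob}.
For all $X_0$ in a nonempty open subset of $\Mc_r$, Algorithm \ref{alg:A1} with either factor update and $\Lambda_{-1}=0$ satisfies $\norm{X_k-X^{\epsilon}}\leq C/\rho$ for all $k\geq0$, and $\{X_k\}$ does not converge.
\end{lemma}

\subsection{The lower bounds}
In rank one we use $X^{\epsilon}:=(2,3,2,\epsilon)^{\top}(2,3,2)$ and
\begin{equation}\label{eq:example}
B^{\epsilon}:=\begin{bmatrix}4&7&3\\7&9&6\\3&6&5\\2\epsilon&3\epsilon&1\end{bmatrix},\qquad
\Lambda^{\epsilon}:=\begin{bmatrix}\frac12&-1&1\\[2pt]-1&\frac23-\frac{2\epsilon}{9}&\frac{\epsilon}{3}\\[2pt]1&0&-1\\[2pt]0&\frac23&-1\end{bmatrix}.
\end{equation}
Adding a row and a column to this example raises the rank and removes the small entries.
This gives the following theorem, proved in Appendix \ref{ap:lower}.

\begin{theorem}\label{th:lower}
Consider Algorithm \ref{alg:A1} with either factor update and $\Lambda_{-1}=0$.
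\begin{itemize}
\item[$\mathrm{(a)}$] Let $r=1$. There is a constant $c_0>0$ such that, for every sufficiently large $\rho$, there are a $4\times3$ matrix $B$ with entries in $(0,9]$ and a nonempty open set of starts for which Assumption \ref{as:main} holds, $\rho\geq c_0\kappa^2/\Gamma$, and $\{X_k\}$ does not converge.
\item[$\mathrm{(b)}$] Let $r\geq2$. There is a compact interval $I_r\subset(0,\infty)$ such that, for every sufficiently large $\rho$, there are an $(r+3)\times(r+2)$ matrix $B$ with entries in $I_r$ and a nonempty open set of starts for which $\Phi(X_0)\leq\norm{B}_1-40$ and $\{X_k\}$ does not converge.
\end{itemize}
In both cases, the iterates stay in a compact subset of $\Mc_r$ that does not depend on $\rho$.
\end{theorem}

In particular, these failures are not caused by unbounded iterates or by a loss of rank.

\section{Conclusions}
For rank-one $\ell_1$ approximation of a matrix without zero entries, full-step ADMM-GN and L1-LMaFit converge from every start that improves on zero, provided that the fixed penalty satisfies \eqref{eq:rho}.
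The dependence of this condition on $\kappa$ is optimal, and no condition of this form suffices in higher rank.
We have not optimized $C_0$ or the dependence on the dimensions, and \eqref{eq:rho} is much larger than the penalties used in practice.
The matrices in Theorem \ref{th:lower} depend on $\rho$.
Our results do not decide whether a single matrix, either with zero entries or for $r\geq2$, can defeat every large penalty.

\appendix
\section{The proof of technical results}
In Appendices \ref{ap:onestep} and \ref{ap:descent}, the letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

\subsection{The proof of Lemmas \ref{le:geometry} and \ref{le:step}: Geometry of the factor update}\label{ap:geometry}
The ranges of $U$ and $U'$ have equal dimension, so
\[
\norm{P_U-P_{U'}}_2=\norm{P_{U'}^{\perp}P_U}_2=\norm{P_{U'}^{\perp}(X-X')X^{\dagger}}_2\leq\norm{X-X'}/\sigma_r(X).
\]
The same bound holds for $V$, which gives the first part of \eqref{eq:geometry}. The second part follows from
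\[
\Pc_X^{\perp}(X'-X)=P_U^{\perp}X'X'^{\dagger}X'P_V^{\perp}=P_U^{\perp}(X'-X)X'^{\dagger}(X'-X)P_V^{\perp}.
\]

For \eqref{eq:gn}, expanding the product and using $(V^{\dagger})^{\top}U^{\dagger}=X^{\dagger}$ gives
\[
\Rc(X,Z)-X-\Pc_XZ=(\Id-\theta P_U)(ZP_V)X^{\dagger}(P_UZ)\big(\Id-(1-\theta)P_V\big).
\]
Both $\norm{ZP_V}$ and $\norm{P_UZ}$ are at most $\norm{\Pc_XZ}$. This proves \eqref{eq:step}, and \eqref{eq:step2} with $\Bc_X=0$.

For \eqref{eq:am}, the matrix $X':=U_+V^{\top}=X+ZP_V$ has rank $r$, and $\Rc(X,Z)=P_{U_+}(X+Z)=X'+P_{U_+}ZP_V^{\perp}$. Hence
\[
\Rc(X,Z)-X-\Pc_XZ=(P_{U_+}-P_U)ZP_V^{\perp},
\]
and \eqref{eq:step} follows from Lemma \ref{le:geometry}.
Since $P_{U_+}$ is a smooth function of $X'=X+(\Pc_XZ)P_V$, a Taylor expansion gives \eqref{eq:step2}.

Both formulas depend only on $X$ and $Z$. Finally, \eqref{eq:step} gives $\norm{\Rc(X,Z)-X}\leq\frac34\sigma_r(X)$, so the rank is $r$.
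\Eproof

\subsection{The proof of Lemma \ref{le:onestep}: One-step estimates}\label{ap:onestep}
Write $\Pc_j:=\Pc_{X_j}$. By \eqref{eq:basic}, $\norm{Z_j}\leq3Gt=3\eta\sigma$.
If $\eta\leq1/16$, then \eqref{eq:step}, applied for $j=k$ and then for $j=k+1$, gives $\norm{\Delta_j}\leq4Gt$, $\sigma_r(X_{j+1})\geq3\sigma/2$, and
\begin{equation}\label{eq:tangentstep}
\Delta_j=\Pc_jZ_j+O(\eta\norm{\Delta_j}).
\end{equation}
By \eqref{eq:DN}, we obtain $\norm{D_j}\leq6Gt$, $\norm{N_j}\leq7Gt$, and $\Pc_jN_j=O(\eta\norm{\Delta_j})$.
By \eqref{eq:geometry},
\begin{equation}\label{eq:switch}
(\Pc_{j+1}-\Pc_j)F=O(\eta\norm{\Delta_j})\qquad\text{whenever }\norm{F}\leq7Gt.
\end{equation}
This proves \eqref{eq:sizes}.
Splitting $N_j$ into its tangent and normal parts at $X_{j+1}$ and using \eqref{eq:geometry} gives \eqref{eq:normal}.

Put $p:=W_{k+1}-W_k$ and $q:=t(\Lambda_{k+1}-\Lambda_k)$. Then $\iprods{p,q}\geq0$ by \eqref{eq:basic}, and
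\[
D_k=p+q,\qquad\Delta_{k+1}=D_{k+1}-q,\qquad N_{k+1}-N_k=D_{k+1}-p.
\]
Therefore
\begin{align*}
\iprods{N_{k+1}-N_k,\Delta_{k+1}}&=\norm{D_{k+1}}^2-\iprods{D_{k+1},D_k}+\iprods{p,q}\\
&\geq\tfrac12\big(\norm{D_{k+1}}^2-\norm{D_k}^2+f_k^2\big).
\end{align*}
The left-hand side is $O(\eta h_k^2)$, by \eqref{eq:normal} with $(j,X')=(k+1,X_{k+1})$ and $(j,X')=(k,X_{k+2})$. This proves \eqref{eq:est_a}.

Next, $X_{k+1}-B=W_{k+1}+q$, and $\iprods{q,W_{k+1}}\geq0$ by \eqref{eq:basic}. Hence
\begin{align*}
t(\Lc_{k+1}-\Lc_k)&=\iprods{q,X_{k+1}-B}+\iprods{N_{k+1}-D_{k+1},\Delta_{k+1}}\\
&\geq\norm{D_{k+1}-\Delta_{k+1}}^2-\iprods{D_{k+1},\Delta_{k+1}}-C\eta\norm{\Delta_{k+1}}^2\\
&\geq\tfrac12\norm{D_{k+1}}^2-4\norm{\Delta_{k+1}}^2,
\end{align*}
provided that $C\eta\leq1/2$. Since $\norm{D_{k+1}}^2\geq\frac12\norm{D_k}^2-f_k^2$, we get \eqref{eq:est_b}.

Finally, $g_j=\Pc_{j+1}(N_j-D_j)=-\Pc_{j+1}D_j+O(\eta\norm{\Delta_j})$.
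With \eqref{eq:switch}, this gives $\norm{g_{k+1}-g_k}\leq f_k+C\eta h_k$.
By \eqref{eq:basic}, \eqref{eq:tangentstep}, and \eqref{eq:switch},
\[
\Delta_{k+1}=-(2g_{k+1}-g_k)+O(\eta h_k).
\]
Thus $\Delta_{k+1}+g_k=-2(g_{k+1}-g_k)+O(\eta h_k)$, and \eqref{eq:est_c} follows.
\Eproof

\subsection{The proof of Lemma \ref{le:repair}: Restoring complementarity}\label{ap:repair}
Write $X=uv^{\top}$. Consider the bipartite graph whose vertices are the $m$ rows and the $n$ columns, with the edge set $E:=\{(i,j):X_{ij}B_{ij}>0\}$.
For $e\in E$, put $c_e:=\log(X_e/B_e)$ and
\[
\psi_e(s):=|X_e|\,|s+c_e|-\Lambda_eX_e(s+c_e).
\]
This function is convex, piecewise linear, and nonnegative, and
\begin{equation}\label{eq:psi}
\partial\psi_e(s)=X_e\big[\Sign\big(X_e\exp(s)-B_e\big)-\Lambda_e\big].
\end{equation}
Let $s_e:=-\log(1+D_e/B_e)$. Then $|s_e|\leq2|D_e|/b$, and $X_e\exp(s_e)-B_e$ has the sign of $X_e-D_e-B_e$.
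By \eqref{eq:psi} and the hypothesis on $\Lambda$, the point $s_e$ minimizes $\psi_e$.

For a vector $\pi\in\R^{m+n}$ indexed by the vertices, let
\[
\Psi(\pi):=\sum_{e=(i,j)\in E}\psi_e(\pi_i-\pi_j).
\]
This polyhedral function is bounded below, so it attains its minimum. Let $\pi$ be the minimizer of least Euclidean norm.

\emph{The range of $\pi$.}
Call an edge $e=(i,j)$ \emph{short} if $|\pi_i-\pi_j|\leq|s_e|$.
Let $\lambda\in(\min\pi,\max\pi)$ differ from all values of $\pi$, and suppose that no short edge has its two values on opposite sides of $\lambda$.
Lower all values above $\lambda$ by a common small amount, and raise all values below $\lambda$ by a common small amount, keeping the sum fixed.
This decreases the norm of $\pi$.
On each edge that crosses $\lambda$, the difference $\pi_i-\pi_j$ moves towards $s_e$, and on the other edges it does not change.
So $\Psi$ does not increase, which contradicts the choice of $\pi$.

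Hence the intervals spanned by the short edges cover $[\min\pi,\max\pi]$ up to finitely many points.
At each vertex on the smaller side of the graph, keep only the longest short edge going up and the longest one going down.
These at most $2\un$ edges cover the same set. By the Cauchy--Schwarz inequality,
\[
\max\pi-\min\pi\leq\sqrt{2\un}\,\Big(\sum_{e\in E}s_e^2\Big)^{1/2}\leq\frac{2\sqrt{2\un}}{b}\norm{D}\leq1.
\]
Define the rank-one matrix $\hat X_{ij}:=X_{ij}\exp(\pi_i-\pi_j)$.
Since $|\exp(s)-1|\leq2|s|$ for $|s|\leq1$, the first part of \eqref{eq:repair} follows.

\emph{The multiplier.}
By $0\in\partial\Psi(\pi)$ and \eqref{eq:psi}, there are $\hat\Lambda_e\in\Sign(\hat X_e-B_e)$, $e\in E$, such that the numbers $X_e(\hat\Lambda_e-\Lambda_e)$ sum to zero at every vertex.
For $e\notin E$, put $\hat\Lambda_e:=\Lambda_e$. In this case both $X_e-D_e-B_e$ and $\hat X_e-B_e$ have the sign of $-B_e$. Hence $\hat\Lambda\in\partial\Phi(\hat X)$.

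The balance at row $i$ reads $u_i\big((\hat\Lambda-\Lambda)v\big)_i=0$.
If $u_i=0$, then this row has no edge, so the $i$-th row of $\hat\Lambda-\Lambda$ vanishes.
Thus $(\hat\Lambda-\Lambda)v=0$. Likewise $u^{\top}(\hat\Lambda-\Lambda)=0$, and so $\Pc_X\hat\Lambda=\Pc_X\Lambda$.
\Eproof

\subsection{The proof of Lemma \ref{le:descent}: Descent of the potential}\label{ap:descent}
Put $\sigma:=\Gamma/(4G)$ and $\eta:=Gt/\sigma=4mn/(\rho\Gamma)$. By \eqref{eq:rho},
\begin{equation}\label{eq:small}
\tau^2\eta\leq4\cdot1152^2/C_0.
\end{equation}
By choosing $C_0$, we may thus assume that $\tau^2\eta$, and hence $\tau\eta$ and $\eta$, are below any given absolute constant.

Since $\Gamma/2\leq\Phi(0)-\Phi(X_k)\leq G\norm{X_k}$, we have $\sigma_1(X_k)=\norm{X_k}\geq2\sigma$, so Lemma \ref{le:onestep} applies.
Also $\norm{X_k}\leq\Phi(X_k)+\norm{B}_1\leq2\norm{B}_1$.
Hence $X:=X_{k+1}$ satisfies $3\sigma/2\leq\norm{X}\leq3\norm{B}_1$.

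\emph{Proof of \eqref{eq:proxclose}.}
We have $\Lambda_k\in\partial\Phi(X-D_k)$ and $\norm{D_k}\leq6\eta\sigma\leq6\eta\kappa b\leq b/(3\sqrt{\un})$.
Lemma \ref{le:repair} gives $\hat X$ and $\hat\Lambda\in\partial\Phi(\hat X)$ with
\[
\norm{\hat X-X}\leq18\sqrt{\un}\,\kappa\norm{D_k}=\tfrac{\tau}{64}\norm{D_k}\qquad\text{and}\qquad\Pc_X\hat\Lambda=\rho g_k.
\]
Expanding the square in \eqref{eq:envelope}, we see that $\bar X$ minimizes
\[
X'\mapsto\Phi(X')-\iprods{\rho g_k,X'}+\tfrac{\rho}{2\tau}\norm{X'-X}^2
\]
over the matrices of rank at most one. Comparing with $X'=X$ and using $\norm{\rho g_k}\leq G$, we get
\begin{equation}\label{eq:crude}
\norm{\bar X-X}\leq4\tau Gt=4\tau\eta\sigma.
\end{equation}
So both $\bar X$ and $\hat X$ have norm at least $\sigma$.
Comparing with $X'=\hat X$, and using the convexity of $\Phi$ and \eqref{eq:geometry}, we obtain
\begin{align*}
\tfrac{\rho}{2\tau}\big(\norm{\bar X-X}^2-\norm{\hat X-X}^2\big)
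&\leq\Phi(\hat X)-\Phi(\bar X)-\iprods{\Pc_X\hat\Lambda,\hat X-\bar X}\\
&\leq\iprods{\Pc_X^{\perp}\hat\Lambda,\hat X-\bar X}\\
&\leq\tfrac{G}{\sigma}\big(\norm{\bar X-X}^2+\norm{\hat X-X}^2\big).
\end{align*}
If $\tau\eta\leq1/4$, this yields $\norm{\bar X-X}^2\leq3\norm{\hat X-X}^2$, and \eqref{eq:proxclose} follows.

\emph{Proof of \eqref{eq:descent}.}
Let
\[
y:=Y_{k+1}-Y_k=\Delta_{k+1}+\tau(g_{k+1}-g_k),\qquad w:=(X-\bar X)/\tau,
\]
and $F:=\tau(3f_k+C_1\eta h_k)$.
By \eqref{eq:est_c}, both $\norm{y-\Delta_{k+1}}$ and $\norm{y+g_k}$ are at most $F$. By \eqref{eq:proxclose}, $\norm{w}\leq\norm{D_k}/32$.
Using $\bar X$ as a trial point in $M(Y_{k+1})$, and $\tau\geq2$, we get
\begin{align*}
t\big(M(Y_{k+1})-M(Y_k)\big)&\leq\iprods{g_k+w,y}+\tfrac{1}{2\tau}\norm{y}^2\\
&\leq-\tfrac12\norm{y}^2+\norm{y+g_k+w}^2\\
&\leq-\tfrac14\norm{\Delta_{k+1}}^2+2\norm{w}^2+\tfrac52F^2\\
&\leq-\tfrac14\norm{\Delta_{k+1}}^2+\tfrac1{512}\norm{D_k}^2+45\tau^2f_k^2+C\tau^2\eta h_k^2.
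\end{align*}
We combine this with \eqref{eq:est_b} multiplied by $-1/32$ and with \eqref{eq:est_a} multiplied by $46\tau^2$.
The resulting coefficient of $f_k^2$ is $\frac1{64}-\tau^2<0$. Hence
\[
t(\Ec_{k+1}-\Ec_k)\leq-\tfrac3{512}\norm{D_k}^2-\big(\tfrac1{16}-C\tau^2\eta\big)h_k^2.
\]
By \eqref{eq:small}, this implies \eqref{eq:descent}.
\Eproof

\subsection{The proof of Theorem \ref{th:global}: Global convergence}\label{ap:global}
We keep $\sigma$ and $\eta$ from Appendix \ref{ap:descent}.

(a) Suppose that $\Phi(X_j)\leq\norm{B}_1-\Gamma/2$ for all $j\leq k$. This is true for $k=0$.
Then \eqref{eq:sizes} holds for all $j\leq k+1$.
For these $j$, the identity $\Lc_j=\norm{W_j}_1+\iprods{\Lambda_j,D_j}$ gives $|\Lc_j-\Phi(X_{j+1})|\leq12G^2t$.
The bound \eqref{eq:crude} only uses $\norm{\rho g_j}\leq G$, and it gives $|M(Y_j)-\Phi(X_{j+1})|\leq4\tau G^2t$.
Since $G^2t=\eta\Gamma/4$, there is an absolute constant $C$ with
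\begin{equation}\label{eq:compare}
\big|\Ec_j-\tfrac{31}{32}\Phi(X_j)\big|\leq C\tau^2\eta\Gamma\leq\Gamma/5\qquad(j\leq k+1).
\end{equation}
Lemma \ref{le:descent} gives $\Ec_{k+1}\leq\Ec_0$. Therefore $\Phi(X_{k+1})\leq\Phi(X_0)+\Gamma/2=\norm{B}_1-\Gamma/2$, which completes the induction.

(b) Let $R_k:=(\norm{D_k}^2+\norm{\Delta_k}^2)^{1/2}$.
By \eqref{eq:descent} and \eqref{eq:compare}, $\Ec_k$ decreases to a limit $\Ec_{\infty}$ with $\Ec_0-\Ec_{\infty}\leq\norm{B}_1$, and $\sum_kR_k^2\leq256\,t\norm{B}_1$.
By \eqref{eq:sizes}, $\norm{g_k}\leq\norm{D_k}+\norm{\Delta_k}$. Hence $\norm{g_k}^2+\norm{D_k}^2\leq3R_k^2$, and (b) follows.

(c) From now on, $C$ may depend on all data, but not on $k$.
We use the \L ojasiewicz inequality \cite[Theorem 3.1]{BDL}: if $\varphi$ is semialgebraic, has a closed domain, and is continuous on it, then each critical point $z_{\star}$ has a neighborhood in which
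\[
|\varphi(z)-\varphi(z_{\star})|^{\beta}\leq C\operatorname{dist}(0,\partial\varphi(z))
\]
for some $\beta\in[0,1)$. Here $\partial$ is the limiting subdifferential. We apply it to
\[
\varphi(Y,X,\Lambda):=M(Y)-\tfrac1{32}\iprods{\Lambda,X-B}
\]
with the domain $\{\rank X\leq1,\ \Lambda\in\Bx\}$, along the bounded sequence $z_k:=(Y_k,X_{k+1},\Lambda_k)$.

The envelope $M$ is locally Lipschitz, and each of its limiting subgradients at $Y_k$ equals $\frac{\rho}{\tau}(Y_k-\bar X)$ for a minimizer $\bar X$ \cite[Example 10.32]{RW}.
By \eqref{eq:basic}, $W_k$ is normal to $\Bx$ at $\Lambda_k$. Hence, for some minimizer $\bar X$,
\[
\Big(\tfrac{\rho}{\tau}(Y_k-\bar X),\ -\tfrac{\rho}{32}g_k,\ -\tfrac1{32}D_k\Big)\in\partial\varphi(z_k).
\]
By \eqref{eq:proxclose}, $\operatorname{dist}(0,\partial\varphi(z_k))\leq CR_k\to0$. Moreover, $|\Ec_k-\varphi(z_k)|\leq CR_k^2$.
So every cluster point of $\{z_k\}$ is a critical point of $\varphi$ with the value $\Ec_{\infty}$.
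Covering the compact set of cluster points by finitely many neighborhoods, we find $\beta\in[1/2,1)$ such that $(\Ec_k-\Ec_{\infty})^{\beta}\leq CR_k$ for all large $k$.
As in \cite{AttouchBolte}, this bound, \eqref{eq:descent}, and concavity give
\[
R_k\leq C\big[(\Ec_k-\Ec_{\infty})^{1-\beta}-(\Ec_{k+1}-\Ec_{\infty})^{1-\beta}\big].
\]
Thus $\sum_kR_k<\infty$, and by \eqref{eq:DN} the sequence $\{(X_k,\Lambda_k)\}$ has finite length.
The limit of $X_k$ is nonzero by (a). Since $D_k\to0$ and $g_k\to0$, the limit pair satisfies \eqref{eq:kkt}.
\Eproof

\subsection{The proof of Corollary \ref{co:recovery}: Exact recovery}\label{ap:recovery}
By Theorem \ref{th:global}, it suffices to show that every KKT pair $(X,\Lambda)$ with $X=uv^{\top}$ and $\Phi(X)<\norm{B}_1$ has $X=X^{\natural}$. We scale the data so that $b=1$.

\emph{Positivity.}
Since $\Phi(X)\geq\norm{B}_1-\sum_{ij}X_{ij}$, we may assume that $\sum_iu_i>0$ and $\sum_jv_j>0$.
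If $u_i\leq0$, then $\Lambda_{ij}=-1$ whenever $v_j\geq0$. So $\Lambda_{ij}v_j\leq-v_j$ for all $j$, which contradicts $\Lambda v=0$.
Hence $u>0$, and likewise $v>0$.

Give the rows the weights $u_i/\norm{u}_1$ and the columns the weights $v_j/\norm{v}_1$.
Then every row and every column of $\Lambda$ has weighted mean zero.
In any row or column, the entries equal to $1$ therefore have weight at most $1/2$, and in case of equality all other entries equal $-1$.
The same holds with the signs reversed.

\emph{The weights are comparable.}
Let $\bar u$ and $\bar v$ be the largest entries of $u$ and $v$, and suppose that $\bar u\bar v>\chi^2$.
Call a row \emph{small} if $u_i\leq\chi/\bar v$, and \emph{big} if $u_i\geq\bar u/\chi$. Define small and big columns symmetrically. No row or column is both.

In a row with $u_i=\bar u$, every column that is not small has $X_{ij}>\chi$, so $\Lambda_{ij}=1$.
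Hence the small columns have weight at least $1/2$, and so do the small rows.
In a small row, every column that is not big has $X_{ij}<1$, so $\Lambda_{ij}=-1$.
Hence the big columns have weight at least $1/2$, and so do the big rows.
All four weights thus equal $1/2$.
Now take an entry in a row with $u_i=\bar u$ and in a small column.
Its row forces $\Lambda_{ij}=-1$, while its column forces $\Lambda_{ij}=1$.
This contradiction shows that $\bar u\bar v\leq\chi^2$.

Every row has an entry with $\Lambda_{ij}\neq-1$, and there $X_{ij}\geq1$.
So $u_i\geq1/\bar v\geq\bar u/\chi^2$ for all $i$, and similarly for $v$.
Consequently, the corrupted entries of each row and column have weight at most $\alpha':=\alpha\chi^2<1/4$.

\emph{A cut argument.}
Write $X^{\natural}=pq^{\top}$ with $p,q>0$. At an uncorrupted entry, $\Lambda_{ij}\in\Sign(u_i/p_i-q_j/v_j)$.
If $X\neq X^{\natural}$, then the $m+n$ numbers $u_i/p_i$ and $q_j/v_j$ are not all equal.
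Choose $\lambda$ between the smallest and the largest of them and different from all of them.
Let $I:=\{i:u_i/p_i>\lambda\}$ and $K:=\{j:q_j/v_j>\lambda\}$ have the weights $x$ and $y$, and put $s:=\min\{x+y,2-x-y\}\in(0,1]$.

Give each entry the product of its row and column weights.
The weighted sums of $\Lambda$ over $I\times K^c$ and over $I^c\times K$ are equal, because both are the negative of the sum over $I\times K$.
The uncorrupted entries of $\Lambda$ equal $1$ in the first block and $-1$ in the second.
The corrupted entries of the two blocks have total weight at most $\alpha's$. Therefore
\[
s/2\leq x(1-y)+y(1-x)\leq2\alpha's,
\]
which contradicts $\alpha'<1/4$.
\Eproof

\subsection{The proof of Lemma \ref{le:oscillation}: Trapped orbits that do not converge}\label{ap:oscillation}
We write $X_{\star},\Lambda_{\star},J,H$ for $X^{\epsilon},\Lambda^{\epsilon},J^{\epsilon},H^{\epsilon}$, and put $W_{\star}:=X_{\star}-B$ and $\Pc_{\star}:=\Pc_{X_{\star}}$.
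We identify $\R^S$ with the matrices supported on $S$, so that $J^*\zeta=\Pc_{\star}\zeta$.
Here $c,C>0$ denote constants that are independent of $t$ and $k$, and $t$ is small. Note that $\epsilon=\sqrt{\delta t}\gg t$.
In a fixed neighborhood of $X^0$, Lemma \ref{le:onestep} applies with a fixed $\sigma$, and so with $\eta=O(t)$.

For $X\in\Mc_r$ near $X_{\star}$, Assumption \ref{as:family}(b) and \eqref{eq:geometry} give
\begin{equation}\label{eq:sharp}
\norm{(X-X_{\star})_S}\geq a_1\epsilon\norm{X-X_{\star}}-C\norm{X-X_{\star}}^2.
\end{equation}
By Assumption \ref{as:family}(a), $\Phi(X)-\Phi(X_{\star})\geq\iprods{\Lambda_{\star},X-X_{\star}}+c\norm{(X-X_{\star})_S}$.
The inner product is $O(\norm{X-X_{\star}}^2)$, so $X_{\star}$ is a strict local minimizer.

Let $\xi_{\star}\in T_{X_{\star}}$ be a unit vector with $\norm{J\xi_{\star}}\leq a_2\epsilon$. We take $X_0$ in the nonempty open subset of $\Mc_r$ given by
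\begin{equation}\label{eq:starts}
\norm{X_0-X_{\star}}<3t\qquad\text{and}\qquad\iprods{\xi_{\star},X_0-X_{\star}}>2t.
\end{equation}
Define
\[
s_k:=X_k-X_{\star}+t(\Lambda_{k-1}-\Lambda_{\star})=W_k-W_{\star}+t(\Lambda_k-\Lambda_{\star})
\]
and $e_k:=\norm{s_k}$. Then $s_{k+1}=s_k+D_k$ and $\norm{X_k-X_{\star}-s_k}\leq2Gt$.

\emph{Step 1: We have $e_k\leq Ct$ for all $k$.}
By \eqref{eq:defs} and the definition of $N_k$,
\begin{multline*}
\tfrac12\big(e_{k+1}^2-e_k^2+\norm{D_k}^2\big)=\iprods{D_k,s_{k+1}}\\
=\iprods{N_k-t\Lambda_{\star},X_{k+1}-X_{\star}}-t\iprods{\Lambda_k-\Lambda_{\star},W_k-W_{\star}}.
\end{multline*}
We bound the first inner product in the last line by \eqref{eq:normal} and \eqref{eq:geometry}.
In the second, every entry contributes a nonnegative amount, and an entry in $S$ contributes at least $c|(W_k)_{ij}|$.
Thus, as long as $e_k$ is below a fixed constant,
\begin{equation}\label{eq:fejer}
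e_{k+1}^2\leq e_k^2-\norm{D_k}^2-ct\norm{(W_k)_S}+C_2t(e_k^2+t^2).
\end{equation}
Let $T:=\lfloor(64C_2t)^{-1/2}\rfloor$, so that $T\epsilon\geq c$ and $tT\to0$.
Let $A\geq8G+3$ be a constant to be fixed below. Then $e_0\leq At$.
If $e_k\leq2At$, then \eqref{eq:fejer} gives
\begin{equation}\label{eq:window}
e_j^2+t^2\leq2(e_k^2+t^2)\qquad(k\leq j\leq k+T).
\end{equation}
It therefore suffices to show that $e_k\leq2At$ implies $e_{k+T}\leq2At$.
This follows from \eqref{eq:window} if $e_k\leq At$.

Let $e:=e_k\in[At,2At]$, and sum \eqref{eq:fejer} over $k\leq j<k+T$.
The last terms add up to at most $4C_2tTe^2\leq e^2/(16T)$.
If $\sum_j\norm{D_j}^2\geq e^2/(16T)$, then $e_{k+T}\leq e$.
Otherwise $\norm{s_j-s_k}\leq e/4$ throughout the window, and so $\norm{X_j-X_{\star}-s_k}\leq e/2$.
The average of $X_j-X_{\star}$ over the window then has norm at least $e/2$, and its normal component at $X_{\star}$ is $O(e^2)$.
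Since $e=o(\epsilon)$, its restriction to $S$ has norm at least $a_1\epsilon e/4$.
On $S$ we have $W_j=X_j-X_{\star}-t(\Lambda_j-\Lambda_{j-1})$, and the multipliers telescope. Hence
\[
\sum_j\norm{(W_j)_S}\geq\tfrac14a_1T\epsilon e-2Gt\geq ce,
\]
if $A$ is large enough.
The resulting decrease $cte$ exceeds $4C_2tTe^2$, because $Te=O(\sqrt t)$. So again $e_{k+T}\leq e$.

This proves $\norm{X_k-X_{\star}}\leq Ct$ and $\norm{W_k-W_{\star}}\leq Ct$ for all $k$.
In particular, $\Lambda_k=\Lambda_{\star}$ outside $S$ for all $k\geq0$.

\emph{Step 2: The orbit moves slowly.}
Let $p:=\lceil t^{-1/4}\rceil$.
By \eqref{eq:fejer} and Step 1, any $p$ consecutive terms $\norm{D_j}^2$ sum to at most $Ct^2$.
By \eqref{eq:est_a} and \eqref{eq:sizes}, $\norm{D_{j+1}}^2\leq\norm{D_j}^2+Ct^3$.
Thus $\norm{D_k}^2\leq Ct^2/p+Cpt^3$ for $k\geq p$, and so
\begin{equation}\label{eq:slow}
|e_{k+1}-e_k|\leq\norm{D_k}\leq Ct^{9/8}\qquad(k\geq p).
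\end{equation}
Moreover, $\Pc_{\star}N_k=O(t^2)$ by \eqref{eq:sizes} and \eqref{eq:geometry}. Hence, for all $k\geq0$,
\[
\iprods{\xi_{\star},D_k}=\iprods{\xi_{\star},N_k}-t\iprods{J\xi_{\star},\Lambda_k-\Lambda_{\star}}=O(t^{3/2}).
\]
Since $\iprods{\xi_{\star},s_0}>2t$ by \eqref{eq:starts}, we conclude that
\begin{equation}\label{eq:far}
e_p\geq t.
\end{equation}

\emph{Step 3: The only possible limit.}
From now on, suppose that $X_k$ converges to some $X_{\infty}$.
By \eqref{eq:tangentstep}, $\Pc_{X_{\infty}}(2\Lambda_k-\Lambda_{k-1})\to0$, and hence $\Pc_{X_{\infty}}\Lambda_k\to0$.
The map $J$ acts between spaces of equal dimension, so $\norm{\Pc_{X_{\infty}}\zeta}\geq(a_1\epsilon-Ct)\norm{\zeta}$ on $\R^S$.
Therefore $\Lambda_k$ converges to some $\Lambda_{\infty}$, and $(X_{\infty},\Lambda_{\infty})$ is a KKT pair.
By Assumption \ref{as:family}(a) and \eqref{eq:geometry},
\[
c\norm{(X_{\infty}-X_{\star})_S}\leq\iprods{\Lambda_{\infty}-\Lambda_{\star},X_{\infty}-X_{\star}}\leq C\norm{X_{\infty}-X_{\star}}^2.
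\]
Since $\norm{X_{\infty}-X_{\star}}=o(\epsilon)$, \eqref{eq:sharp} forces $X_{\infty}=X_{\star}$, and then $\Lambda_{\infty}=\Lambda_{\star}$. So $e_k\to0$.

Fix $\gamma\in(0,1)$ with $|\Lambda^{\epsilon}_{ij}|+\gamma<1$ on $S$ for all $\epsilon$.
Let $k_1$ be the smallest index such that $e_k\leq\gamma t$ for all $k\geq k_1$. By \eqref{eq:far}, $k_1>p$.

\emph{Step 4: Linearization.}
For $k\geq k_1$, monotonicity gives $t\norm{\Lambda_k-\Lambda_{\star}}\leq e_k\leq\gamma t$. Hence $|(\Lambda_k)_{ij}|<1$ on $S$, and $(W_k)_S=0$.
Put
\[
\xi_k:=\rho\,\Pc_{\star}(X_k-X_{\star}),\qquad\zeta_k:=\Lambda_{k-1}-\Lambda_{\star}\in\R^S,\qquad\omega_k:=(\xi_k,\zeta_k).
\]
Then $\norm{\omega_k}\leq C$ and $e_k\leq Ct\norm{\omega_k}$.
The map $X\mapsto\Pc_X\Lambda_{\star}$ is the gradient of $\iprods{\Lambda_{\star},\cdot}$ on $\Mc_r$, so $\Pc_{X_k}\Lambda_{\star}=tH\xi_k+O(t^2\norm{\xi_k}^2)$.
The multiplier update, \eqref{eq:basic}, and \eqref{eq:step2} now give
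\begin{equation}\label{eq:linear}
\begin{aligned}
\zeta_{k+1}&=\zeta_k+J\xi_k+O(t\norm{\omega_k}^2),\\
\xi_{k+1}&=\xi_k-Q\big[tH\xi_k+J^*(\zeta_k+2J\xi_k)\big]+O(t\norm{\omega_k}^2),
\end{aligned}
\end{equation}
where $Q\xi:=\xi-t\,\Pc_{\star}\Bc_{X_{\star}}(\xi,\Lambda_{\star})$. Note that $Q=\Id+O(t)$.

Let $\mathbf A_t$ be the linear part of \eqref{eq:linear}.
After identifying the tangent spaces by isometries that are continuous in $\epsilon$, we have $\mathbf A_t\to\mathbf A_0$ as $t\to0$.
In the singular bases of $J^0$, the map $\mathbf A_0$ splits into the blocks
\[
\begin{bmatrix}1-2s^2&-s\\s&1\end{bmatrix},
\]
one for each singular value $s\in[0,1]$ of $J^0$.
Both eigenvalues of such a block have modulus $\sqrt{1-s^2}$.
Exactly one block has $s=0$, and it is the identity.
Hence two eigenvalues of $\mathbf A_t$ tend to $1$, and the others tend to points of the open unit disc.

Let $1+\nu$ be one of the first two, with a complex eigenvector $(\xi,\zeta)$. We claim that $\operatorname{Re}\nu>0$.
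Since $J$ is invertible, we have $\nu\neq0$ and $\zeta=J\xi/\nu$, so we may take $\norm{\xi}=1$. Then
\begin{equation}\label{eq:pencil}
\nu^2Q^{-1}\xi+t\nu H\xi+(1+2\nu)J^*J\xi=0.
\end{equation}
As $\nu\to0$, we have $\vartheta:=\norm{J\xi}\to0$. So $\xi$ approaches the complex span of $\xi^0$, and $\xi^*H\xi$ is real and tends to $-\mu$.
Multiplying \eqref{eq:pencil} by $\xi^*$ gives
\begin{equation}\label{eq:scalar}
(1+O(t))\nu^2+\big(t\,\xi^*H\xi+2\vartheta^2\big)\nu+\vartheta^2=0.
\end{equation}
Thus $|\nu|\leq C(t+\vartheta)$, and \eqref{eq:pencil} yields $\norm{J^*J\xi}\leq C(t^2+\vartheta^2)$.
All singular values of $J$ except the smallest are bounded below. Therefore $\vartheta^2\leq a_2^2\epsilon^2+C(t^4+\vartheta^4)$, which gives
\[
\vartheta^2\leq2a_2^2\epsilon^2=\mu t/4.
\]
Dividing \eqref{eq:scalar} by $\nu$ and taking real parts, we obtain
\[
\big(1+\vartheta^2/|\nu|^2\big)\operatorname{Re}\nu=\mu t-2\vartheta^2+o(t)>0.
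\]
So the two eigenvalues near $1$ lie outside the closed unit disc.

\emph{Step 5: Convergence would be too fast.}
Write $\omega=(\omega',\omega'')$, where $\omega'$ is the component in the identity block of $\mathbf A_0$.
Choose a norm $|\omega|=\max\{|\omega'|,|\omega''|\}$ in which $\mathbf A_0$ has norm at most $1-4a$ on the second component, for some $a\in(0,1/4)$.
For small $t$, the map $\mathbf A_t$ has no eigenvalue with modulus in $[1-a,1]$, and \eqref{eq:linear} gives
\[
|\omega_{k+1}-\mathbf A_0\omega_k|\leq a|\omega_k|\qquad(k\geq k_1).
\]
Suppose that $|\omega_k'|>|\omega_k''|$ for some $k\geq k_1$. Then
\[
|\omega'_{k+1}|\geq(1-a)|\omega_k|>(1-3a)|\omega_k|\geq|\omega''_{k+1}|.
\]
By induction, $|\omega_j|\geq(1-a)^{j-k}|\omega_k|>0$ for all $j\geq k$.
We now use a theorem of Perron type \cite{Pituk}: if $\omega_{j+1}=\mathbf A\omega_j+o(|\omega_j|)$ and $\omega_j\neq0$ for all large $j$, then $|\omega_j|^{1/j}$ converges to the modulus of an eigenvalue of $\mathbf A$.
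It applies to \eqref{eq:linear} with $\mathbf A=\mathbf A_t$, because $\omega_j\to0$.
The limit lies in $[1-a,1]$, which is impossible.

Hence $|\omega_k|=|\omega_k''|$ for all $k\geq k_1$, and so $|\omega_{k+1}|\leq(1-3a)|\omega_k|$.
It follows that $e_{k_1+j_0}\leq\gamma t/2$ for an integer $j_0$ independent of $t$.
On the other hand, $e_{k_1-1}>\gamma t$ and $k_1-1\geq p$. So \eqref{eq:slow} gives
\[
e_{k_1+j_0}\geq\gamma t-C(j_0+1)t^{9/8}.
\]
This is a contradiction for small $t$. Therefore $\{X_k\}$ does not converge.
\Eproof

\subsection{The proof of Theorem \ref{th:lower}: The examples}\label{ap:lower}
(a) We verify Assumption \ref{as:family} for \eqref{eq:example}, with $\epsilon_0:=1/4$, $u:=(2,3,2,\epsilon)^{\top}$, $v:=(2,3,2)^{\top}$, and
\[
S:=\{(1,1),(2,2),(2,3),(3,2),(4,1),(4,2)\}.
\]
Here $|S|=6=\dim\Mc_1$. Direct computation gives $\Lambda^{\epsilon}v=0$, $u^{\top}\Lambda^{\epsilon}=0$, and
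\[
X^{\epsilon}-B^{\epsilon}=\begin{bmatrix}0&-1&1\\-1&0&0\\1&0&-1\\0&0&2\epsilon-1\end{bmatrix}.
\]
So $(X^{\epsilon},\Lambda^{\epsilon})$ is a KKT pair, and Assumption \ref{as:family}(a) holds.

Every tangent vector is uniquely of the form $xv^{\top}+uy^{\top}$ with $y_2=0$, and these coordinates are uniformly well conditioned on $[0,\epsilon_0]$. The entries on $S$ are
\[
2x_1+2y_1,\qquad3x_2,\qquad2x_2+3y_3,\qquad3x_3,\qquad2x_4+\epsilon y_1,\qquad3x_4.
\]
This linear map has determinant $\pm162\epsilon$. At $\epsilon=0$, its kernel is the line on which $x_1=-y_1$ and all other coordinates vanish. This gives Assumption \ref{as:family}(b).

The kernel is tangent to the curve $X(s)$ obtained from $X^0$ by multiplying the first row by $\exp(s)$ and the first column by $\exp(-s)$. Along this curve,
\[
\iprods{\Lambda^0,X(s)}=4-4\cosh s,
\]
which gives Assumption \ref{as:family}(c).

We can thus apply Lemma \ref{le:oscillation} with $\epsilon=\sqrt{\delta/\rho}$.
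We have $\norm{B^{\epsilon}}_1=51+5\epsilon$ and $\Phi(X_0)\leq6+o(1)$.
For large $\rho$, this gives $\Gamma\geq40$ and $\kappa\leq26/\epsilon$, so $\rho=\delta\epsilon^{-2}\geq c_0\kappa^2/\Gamma$.

(b) Suppose that Assumption \ref{as:family} holds for an $m\times n$ family of rank $r$. We omit the superscript $\epsilon$.
Fix $a>\max\{m,n\}$, let $\mathbf 1$ denote a vector of ones, and put
\begin{gather*}
B^+:=\begin{bmatrix}a&\mathbf 1^{\top}\\\mathbf 1&B+\frac1a\mathbf 1\mathbf 1^{\top}\end{bmatrix},\qquad
X^+:=\begin{bmatrix}a&\mathbf 1^{\top}\\\mathbf 1&X+\frac1a\mathbf 1\mathbf 1^{\top}\end{bmatrix},\\
\Lambda^+:=\begin{bmatrix}-\frac1a\mathbf 1^{\top}\\\Id\end{bmatrix}\Lambda\begin{bmatrix}-\frac1a\mathbf 1&\Id\end{bmatrix}.
\end{gather*}
Then $X^+$ has rank $r+1$, and $\Lambda^+(X^+)^{\top}=0$ and $(X^+)^{\top}\Lambda^+=0$.
Let $S^+$ consist of $S$ together with the new row and column. It has $|S|+m+n+1$ elements, which is the dimension of the new manifold.
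The new entries of $\Lambda^+$ lie in $(-1,1)$ by the choice of $a$.
So $(X^+,\Lambda^+)$ is a KKT pair for $B^+$, and Assumption \ref{as:family}(a) holds.

Near $X^+$, a matrix of rank $r+1$ is parametrized smoothly by its first row and column and by the Schur complement of its corner entry, which lies in $\Mc_r$.
In these coordinates, the restriction to $S^+$ on the tangent space is block triangular, with the diagonal blocks $\Id$ and $J^{\epsilon}$. This gives Assumption \ref{as:family}(b).
Along a curve with a fixed first row and column and with the Schur complement $X(s)$, the function $\iprods{\Lambda^+,\cdot}$ equals $\iprods{\Lambda,X(s)}$ up to a constant. This gives Assumption \ref{as:family}(c).

Applying this construction $r-1$ times to \eqref{eq:example}, we obtain a family of rank $r$ and size $(r+3)\times(r+2)$.
All its entries are positive, also at $\epsilon=0$, so they lie in a compact interval $I_r\subset(0,\infty)$.
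The construction preserves $\Phi(X^{\epsilon})$ and increases $\norm{B^{\epsilon}}_1$.
Lemma \ref{le:oscillation} now gives (b).

In both cases, for large $\rho$ the iterates stay in a fixed compact neighborhood of $X^0$ in $\Mc_r$. This proves the last assertion.
\Eproof

\end{document}
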